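\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\def\eps{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\DeclareMathOperator{\arsinh}{arsinh}

\title[The speed of a crack under the monotone scheme]{On the speed at which the monotone scheme propagates a cohesive crack}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The monotone scheme of Ghilli and Kunisch is considered for a two-dimensional specimen with cohesive energy $\lambda|u|^\tau$, $0<\tau<1$. As the regularization parameter $\eps$ tends to zero, the iterates are shown to move the crack tip by the gradient flow of the energy with respect to the crack length. One iteration corresponds to the time step
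\[
\frac{\log(2-\tau)}{\pi\lambda^2\tau^2}\;\frac{\eps^{2-2\tau}}{\log\log(1/\eps)}.
\]
The result is uniform over all nonincreasing $\eps$-continuation strategies. It gives the exact asymptotic number of iterations needed to break the specimen under uniform load, and it determines how fast $\eps$ may be reduced without freezing the crack.
\end{abstract}

\maketitle

\section{Introduction}

This paper is concerned with the path that a reweighted least squares method follows between two equilibria of a cohesive fracture model.

In the models of Barenblatt \cite{BA} and Dugdale \cite{DG} the energy of a crack is a concave function of its opening. Ghilli and Kunisch \cite{GK,GK2} take for this function the power law $\phi(u)=\lambda|u|^\tau$, among others, and compute quasi-static evolutions with a scheme that goes back to Ito and Kunisch \cite{KI}. The penalty is made quadratic for openings below $\eps$, each iteration solves a linear problem with weights taken from the previous iterate, and $\eps$ is gradually reduced. For fixed $\eps$ they prove that the regularized energy decreases and that cluster points are stationary.

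Suppose that the specimen contains a crack and that the load is raised, so that the crack has to grow. How far does its tip move in one iteration? The question arises because the weight ahead of the tip is $\lambda\tau\eps^{\tau-2}$. For $\eps=0$ the crack could not grow at all.

We answer it for the square specimen of \cite[Section 3.1.2]{GK}, before discretization in space. As $\eps\to0$ the iterates stay close to a curve of equilibria with prescribed crack length $a$, and $a$ grows by $\mu(\eps)$ times the energy release rate per iteration, where $\mu(\eps)$ is the time step displayed in the abstract. Under uniform load the number of iterations needed to reach the broken state is therefore
\[
(C+o(1))\,\eps^{2\tau-2}\log\log(1/\eps),
\]
with a constant $C$ that we identify. The same count holds for Galerkin discretizations whose dimension is a fixed power of $1/\eps$. A continuation strategy $(\eps_k)$ moves the crack for the total time $\sum_k\mu(\eps_k)$, which may be finite.

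The mechanism is the following. The regularized interface has the finite strength $\phi'(\eps)$. The traction at distance $r$ ahead of the tip is about $\kappa/\sqrt r$, so the strength is exceeded on a zone of length $\kappa^2/\phi'(\eps)^2$. In this zone each iteration raises the ratio $u/\eps$ roughly to the power $2-\tau$. The zone thus remains practically closed for $\log\log(1/\eps)/\log(2-\tau)$ iterations, then opens almost at once, and the process starts again from the new tip. The main task is to prove this picture with errors that do not accumulate over a number of cycles which is polynomial in $1/\eps$.

We now describe the closest earlier work. In function spaces, Antil and Wachsmuth \cite{AW} treat $L^\tau$ penalties in fractional Sobolev spaces with the same regularization and $\eps_k\downarrow0$, and show that weak limit points satisfy a stationarity system; see also \cite{LW}. These results do not describe how the support of the iterates evolves. In sparse recovery and robust regression, reweighted least squares converges locally with order $2-\tau$ \cite{DDFG,PKV}. The recursion behind that order is the source of our double logarithm, but here it drives the iterates away from zero. For smoothing methods in non-Lipschitz optimization, upper bounds on the cost of approximate stationarity are given in \cite{BC,WC}. Slow motion of a free boundary under a solver is known for obstacle problems, where policy iteration and active set methods release one layer of nodes per step \cite{RW,PH}. That effect is due to the mesh and, as shown in \cite{PH}, it does not occur for obstacles of codimension one. In fracture mechanics, limits of alternate minimization for phase-field energies have been identified for a fixed internal length \cite{KN,ABN}. We are not aware of an earlier law of motion for the support of reweighted least squares iterates, or of a sharp iteration count for the scheme of \cite{GK}.

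Several of our tools are classical. The length of the zone is the usual process zone scale \cite{BA,DG}, and Proposition \ref{irwin} is Irwin's formula \cite{IR}, proved here for an unbounded cohesive force. Sub- and supersolutions are the standard way of following a front under an order preserving iteration \cite{WE,EV}.

Section \ref{sec2} contains the analysis. We fix the setting in subsection \ref{subass}, construct the cracks of prescribed length in subsection \ref{subex}, estimate one cycle from both sides in subsection \ref{subcycle}, and prove the law of motion, Theorem \ref{main}, in subsection \ref{subas}. Section \ref{sec3} treats rupture under uniform load, continuation strategies and discretization.

\section{The monotone scheme and the motion of the crack}\label{sec2}

\subsection{Assumptions}\label{subass}
Let $\lambda>0$, $0<\tau<1$, and set
\[
\phi(u)=\lambda|u|^\tau,\qquad p=2-\tau,\qquad w_\eps(u)=\lambda\tau\max\{\eps,|u|\}^{-p}.
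\]
The specimen is $\Omega=(-\frac12,\frac12)\times(0,1)$, with crack line $\Gamma=\{0\}\times(0,1)$. The displacement $z$ is prescribed on the two sides parallel to $\Gamma$, and the other two sides are free. The energy is $\frac12\int_{\Omega\setminus\Gamma}|\nabla z|^2+\int_\Gamma\phi(u)$, where $u$ is the jump of $z$ across $\Gamma$.

We extend functions on $\Gamma$ evenly to $\T=\R/2\mathbb Z$, which we identify with $[-1,1]$. Minimizing over $z$ for given $u$ by separation of variables leaves, up to a constant,
\begin{equation}\label{J}
J(u)=\int_0^1\Big(\frac12\,u\,Su-fu+\phi(u)\Big)dx,\qquad u\in H:=H^{1/2}(\T).
\end{equation}
Here $S$ is the Fourier multiplier with symbol $\frac\xi2\coth\frac\xi2$, and $f$ is the traction on $\Gamma$ in the unbroken specimen. We assume throughout that $f$ is smooth, even and positive. The boundary displacements $\pm t/2$ give $f\equiv t$. The partial fraction expansion of $\coth$ yields
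\begin{equation}\label{S}
Su(x)=u(x)+\mathrm{p.v.}\!\int_\R\big(u(x)-u(y)\big)\,\nu(x-y)\,dy,\qquad \nu(y)=\frac{\pi}{2\sinh^2(\pi y)}.
\end{equation}

Let $T_\eps u$ be the solution $v\in H$ of $Sv+w_\eps(u)v=f$. It belongs to $H^1(\T)$ and is therefore continuous. Written for the jump, Algorithm 1 of \cite{GK} is
\begin{equation}\label{iter}
u_{k+1}=T_{\eps_k}u_k,\qquad \eps_0\ge\eps_1\ge\dots>0 .
\end{equation}
We always take $u_0\ge0$ and $\eps_0<1/e$.

For $0<a<1$ let $I_a=(-a,a)$, and let $H_a$ consist of the functions in $H$ that vanish outside $I_a$. Its even elements describe an edge crack of length $a$ in $\Omega$. For $\theta>0$, a \emph{$\theta$-subsolution on $I_a$} is a continuous $V\in H_a$ such that, in the sense of distributions,
\[
V>0\quad\text{and}\quad SV+\phi'(V)\le\theta f\qquad\text{in }I_a .
\]
Our assumption on the starting point says that it is an overloaded crack:
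\[
{\bf (I)}\quad
\begin{cases}
u_0\text{ is even, bounded, and vanishes outside }I_{a_0}\text{ for some }a_0\in(0,1);\\
u_0\ge V_0\text{ for a }\theta_0\text{-subsolution }V_0\text{ on }I_{a_0}\text{ with }\theta_0<1.
\end{cases}
\]
This is the situation after an increment of the load. If $u_0$ is open on $I_{a_0}$ and in equilibrium there under the previous load $\theta_0f$, then \textbf{(I)} holds with $V_0=u_0$.

The scheme owes its name to the decrease of the energy. We shall use instead that it preserves the pointwise order.

\begin{lem}\label{cp}
Let $D$ be an open interval or $\T$, let $0\le w\in L^\infty(\T)$ and $v_1,v_2\in H$. If $(S+w)v_1\le(S+w)v_2$ in $D$ and $v_1\le v_2$ outside $D$, then $v_1\le v_2$. Consequently,
\begin{gather}
\frac{\min f}{1+\lambda\tau\eps^{-p}}\le T_\eps u\le\max f,\qquad T_\eps u\le T_\eps\tilde u\quad\text{if }|u|\le|\tilde u|,\label{order}\\
T_\eps u\ge V/\theta\quad\text{if $V$ is a $\theta$-subsolution and }u\ge V.\label{persist}
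\end{gather}
\end{lem}

\begin{proof}
Let $v=v_1-v_2$. The function $v^+$ is a limit in $H$ of nonnegative test functions supported in $D$. Hence \eqref{S} gives $\|v^+\|_2^2\le\langle Sv,v^+\rangle\le0$. The bounds in \eqref{order} follow by comparison with constants, and the monotonicity holds because $w_\eps$ is nonincreasing in $|u|$. If $u\ge V$, then $w_\eps(u)V\le\phi'(V)$ in $I_a$. Thus $(S+w_\eps(u))V\le\theta f$ in $I_a$, which gives \eqref{persist}.
\end{proof}

\subsection{Existence of cracks of prescribed length}\label{subex}
We fix $q>2$ by
\[
2/q=1-\tau/8,
\]
and set $\omega_a(x)=\sqrt{(1-x^2/a^2)^+}$. Note that $\omega_a^{\tau-1}\in L^q(I_a)$ and $2<pq<4$. We say that $v$ has the \emph{profile} $P\in C[-1,1]$ on $I_a$ if $v(x)=\omega_a(x)P(x/a)$ in $I_a$ and $v=0$ elsewhere. For $g\in L^q(I_a)$ let $G_ag\in H_a$ be the solution of $Sv=g$ in $I_a$. By Lemma \ref{cp}, $G_a$ preserves positivity. The letters $c,C$ denote positive constants which may change from line to line.

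\begin{lem}\label{green}
The following statements hold uniformly for $a$ in compact subsets of $(0,1)$.
\begin{itemize}
\item[(i)] $G_ag$ has a profile $P$ with $\|P\|_\infty\le C\|g\|_q$. Moreover $G_af\ge c\,\omega_a$.
\item[(ii)] If $v$ has the profile $P$, then $|Sv(x)|\le C\|P\|_\infty(|x|-a)^{-1/2}$ for $a<|x|\le1$, and
\[
\lim_{r\downarrow0}\sqrt r\,Sv(a+r)=-P(1)/\sqrt{8a},
\]
uniformly for $P$ in compact subsets of $C[-1,1]$.
\item[(iii)] The distribution $SG_ag$ belongs to $L^r(\T)$ for $1<r<2$, and $\|G_ag\|_{C^\beta(\T)}\le C_\beta\|g\|_q$ for $0<\beta<\frac12$.
\end{itemize}
\end{lem}

\begin{proof}
Let $S_0=\frac12(-\Delta)^{1/2}$ on $\R$, and regard $v\in H_a$ as a function on $\R$ supported in $[-a,a]$. The symbols of $S$ and $S_0$ differ by the rapidly decaying function $|\xi|/(e^{|\xi|}-1)$, and the periodic copies of $v$ contribute to \eqref{S} through a smooth kernel. Hence
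\begin{equation}\label{split}
Sv=S_0v+R*v\quad\text{in }(-1,1),\qquad R\in C^\infty(-2,2).
\end{equation}
We use two classical facts on the interval $(-1,1)$, see \cite{BU}. There $S_0\sqrt{(1-x^2)^+}=\frac12$, and the Green function of $S_0$ is
\[
\mathcal G(x,y)=\frac2\pi\arsinh\frac{\sqrt{(1-x^2)(1-y^2)}}{|x-y|}.
\]
We have $1-y^2\le1-x^2+2|x-y|$. Using $\arsinh z\le z$ if $1-x^2\le|x-y|$, and $\arsinh z\le C\sqrt z$ otherwise, we obtain
\[
\mathcal G(x,y)/\sqrt{1-x^2}\le C|x-y|^{-1/2}.
\]
The left side extends continuously to all $x\in[-1,1]$ with $x\ne y$. Since $q>2$, this kernel maps $L^q(-1,1)$ boundedly into $C[-1,1]$. Now $v=G_ag$ satisfies $\|v\|_2\le\|g\|_2$ and $S_0v=g-R*v$ in $I_a$, so the first part of (i) follows by scaling. By \eqref{split} we have $S\omega_a\le Cf$ in $I_a$, which gives the second part.

For (ii), the term $R*v$ is bounded by $C\|P\|_\infty$, and the substitution $y=a-rz$ gives
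\[
-\sqrt r\,S_0v(a+r)=\frac{\sqrt r}{2\pi}\int_{-a}^a\frac{v(y)\,dy}{(a+r-y)^2}
=\frac1{2\pi a}\int_0^{2a/r}\frac{\sqrt{z(2a-rz)}}{(1+z)^2}\,P\Big(1-\frac{rz}a\Big)dz .
\]
Both assertions follow from $\int_0^\infty\sqrt z\,(1+z)^{-2}dz=\pi/2$, the left tip being symmetric.

By (i) and (ii), away from $\pm a$ the distribution $SG_ag\in H^{-1/2}(\T)$ agrees with a function of $L^r$ norm at most $C_r\|g\|_q$. The difference lies in $H^{-1/2}(\T)$ and is supported at two points, so it vanishes. Finally, by the Hausdorff--Young and H\"older inequalities, $v=G_ag$ satisfies $\sum_j(1+|j|)^\beta|\hat v_j|\le C\|Sv\|_r$ for $\beta<1-1/r$.
\end{proof}

Let $\D$ be the set of pairs $(a,\theta)$ such that there is a $\theta'$-subsolution on $I_a$ for some $\theta'<\theta$, and let
\[
\A=\{a:(a,1)\in\D\}.
\]
Assumption \textbf{(I)} implies $a_0\in\A$.

\begin{theorem}\label{branch}
The set $\D$ is open. For $(a,\theta)\in\D$ there is a greatest $\theta$-subsolution $U_a^\theta$ on $I_a$. It is even, it is nondecreasing in $a$ and in $\theta$, and
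\[
SU_a^\theta+\phi'(U_a^\theta)=\theta f\quad\text{in }I_a .
\]
It has a strictly positive profile $P_a^\theta$, and $(a,\theta)\mapsto P_a^\theta$ is locally Lipschitz from $\D$ to $C[-1,1]$.
\end{theorem}

\begin{proof}
Since $\phi'$ decreases, adding $(\theta-\theta')G_af$ to a $\theta'$-subsolution gives a $\theta$-subsolution. Hence there is a $\theta$-subsolution above $c\,\omega_a$. Define $W_j\in H_a$ by
\begin{equation}\label{W}
W_0=\theta G_af,\qquad SW_{j+1}+w_{1/(j+1)}(W_j)W_{j+1}=\theta f\quad\text{in }I_a .
\end{equation}
By Lemma \ref{cp} and induction, $W_j$ is nonincreasing in $j$ and lies above every $\theta$-subsolution on any $I_{a'}$ with $a'\le a$. In particular $W_j\ge c\,\omega_a$, so that
\[
0\le w_{1/(j+1)}(W_j)W_{j+1}\le\phi'(W_j)\le C\omega_a^{\tau-1}.
\]
By dominated convergence in $L^q$, the limit $U$ satisfies $U=G_a(\theta f-\phi'(U))$. It is the greatest $\theta$-subsolution, hence even, and it is monotone in both parameters. By Lemma \ref{green} it has a profile, and $0<P_a^\theta\le C\theta$.

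For $b$ near $a$ let $\tilde U(x)=(b/a)^{1/p}U(ax/b)$. By homogeneity,
\[
\big(S_0\tilde U+\phi'(\tilde U)\big)(x)=(a/b)^{1-1/p}\,(\theta f-R*U)(ax/b)\quad\text{in }I_b .
\]
As $f$ and $R$ are smooth and $f>0$, \eqref{split} shows that $\tilde U$ is a $\theta(1+C|b-a|)$-subsolution on $I_b$. Applied with a slightly smaller value of $\theta$, this proves that $\D$ is open. It also gives
\begin{equation}\label{dil}
(b/a)^{1/p}P_a^\theta\le P_b^{\theta(1+C|b-a|)}.
\end{equation}
Since $\phi'$ is convex on $(0,\infty)$, a convex combination of subsolutions is a subsolution for the same combination of the values of $\theta$. Hence $\theta\mapsto P_a^\theta(x)$ is concave. Being locally bounded, it is locally Lipschitz, uniformly in $x$ and locally uniformly in $a$. Together with \eqref{dil}, and the same inequality with $a$ and $b$ exchanged, this proves the last assertion.
\end{proof}

We define the stress intensity
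\[
\kappa_\theta(a)=P_a^\theta(1)/\sqrt{8a}>0 .
\]
Uniformly on compact subsets of $\D$ we have $c\,\omega_a\le U_a^\theta\le C\omega_a$ and, as $r\downarrow0$,
\begin{equation}\label{tip}
U_a^\theta(a-r)=\big(4\kappa_\theta(a)+o(1)\big)\sqrt r,\qquad
-SU_a^\theta(a+r)=\frac{\kappa_\theta(a)+o(1)}{\sqrt r}.
\end{equation}
For $a\in\A$ we write $U_a=U_a^1$, $\kappa=\kappa_1$ and $E(a)=J(U_a)$.

\begin{proposition}\label{irwin}
The function $E$ is differentiable on $\A$, and $E'(a)=-\pi\kappa(a)^2$.
\end{proposition}

\begin{proof}
Let $a<b$ be close points of a compact interval in $\A$, and put $U=U_a$, $V=U_b$. Fix $\beta\in(\frac1{2+\tau},\frac12)$. Theorem \ref{branch} gives $V(x)-U(ax/b)=O(b-a)$ in $I_b$. With Lemma \ref{green} (iii) we get $0\le V-U\le d:=C(b-a)^\beta$. We have
\[
E(b)-E(a)=\int_0^b\Big(\frac12(SU+SV-2f)(V-U)+\phi(V)-\phi(U)\Big)dx .
\]
On $(0,a)$ the integrand is the error of the trapezoidal rule for $\int_U^V\phi'$. It is bounded by $C\min\{d\,U^{\tau-1},d^3U^{\tau-3}\}$. Splitting the integral at $a-x=d^2$, we see that this part is $O(d^{2+\tau})=o(b-a)$. On $(a,b)$ the integrand equals $\frac12V\,SU+o(1)$. By \eqref{tip} its integral is
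\[
-\big(2\kappa(a)^2+o(1)\big)\int_a^b\sqrt{\frac{b-x}{x-a}}\,dx=-\big(\pi\kappa(a)^2+o(1)\big)(b-a).\qedhere
\]
\end{proof}

\begin{remark}
Every crack is overloaded under a sufficiently large load. Indeed, for small $\eta>0$ we have $V=G_a(f-\eta\,\omega_a^{\tau-1})\ge c\,\omega_a$, and then $MV$ is an $M$-subsolution for large $M$. Also, for $a_0\in\A$ the traction-free crack $u_0=G_{a_0}f$ satisfies \textbf{(I)}.
\end{remark}

\subsection{One cycle of the crack tip}\label{subcycle}
For $0<\eps<1/e$ we set
\[
\Sigma=\phi'(\eps)=\lambda\tau\eps^{\tau-1},\qquad n=n(\eps)=\frac{\log\log(1/\eps)}{\log p},\qquad h=\frac1{n^2\Sigma^2},\qquad L=\frac{\kappa_\theta(a)^2}{\Sigma^2}.
\]
Then $p^n=\log(1/\eps)$ and $nh=o(L)$. The next two lemmas show that the tip advances by about $L$ in about $n$ iterations. In them $\theta\neq1$ is fixed and $a$ ranges over a compact set $Q\subset\A$. Constants may depend on $\theta$ and $Q$, and $o(1)$ refers to $\eps\to0$, uniformly in all other variables.

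Let $0\le\chi_b\le1$ be a smooth even function which equals $1$ on $I_b$, vanishes outside $I_{b+h}$, and satisfies $|\chi_b''|\le Ch^{-2}$. From \eqref{S} we get $|S\chi_b(x)|\le C/(h+||x|-b|)$. Therefore
\begin{equation}\label{cut}
\|S\chi_b\|_\infty\le Cn^2\Sigma^2,\qquad\|S\chi_b\|_q\le C(n\Sigma)^{1+\tau/8},\qquad S\chi_b\ge0\ \text{ in }I_b .
\end{equation}
By Lemma \ref{green} (iii), all barriers $v$ below have $Sv\in L^1(\T)$. It thus suffices to check the inequalities for them almost everywhere.

\begin{lem}\label{lower}
Let $\theta<1$ and $Q\times\{\theta\}\subset\D$. There is $C_0>0$ such that the following holds for all small $\eps$ and all $a\in Q$. If $u_k\ge U_a^\theta$ and $\eps_k=\eps$, then
\[
u_j\ge U^\theta_{a+\theta L}\qquad\text{for all }j\ge k+n+C_0 .
\]
\end{lem}

\begin{proof}
Put $U=U_a^\theta$, $\gamma=\theta^{-1/4}>1$ and $\rho_*=\Sigma^{-1-\tau/4}$. For small $\eps$ we have $\eps<\rho_*<1$. By \eqref{persist}, $u_j\ge U$ for all $j\ge k$.

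\emph{Step 1: one iteration.} Let $j\ge k$, $a\le b\le a+L-h$, $\rho>0$, and suppose that $\rho':=\gamma\eps(\rho/\eps)^p\le\rho_*$. We claim that
\begin{equation}\label{claim}
\max\{\eps_j,u_j\}\ge\rho\ \text{ in }I_{b+h}\qquad\Longrightarrow\qquad u_{j+1}\ge\rho'\ \text{ in }I_b .
\end{equation}
Let $w=w_{\eps_j}(u_j)$. Since $\lambda\tau\rho'\rho^{-p}=\gamma\Sigma$, we have $\rho^p\le C\Sigma^{-2}$ and
\[
\rho'w\le\gamma\Sigma\ \text{ in }I_{b+h},\qquad \rho'w\le\gamma\Sigma\min\{1,(\rho/U)^p\}\ \text{ in }I_a .
\]
Define $g=\rho'(w+|S\chi_b|)$ on $I_a$. From $U\ge c\,\omega_a$, $2<pq<4$ and \eqref{cut} we obtain
\[
\|g\|_q\le C\Sigma\rho^{2/q}+C\rho_*(n\Sigma)^{1+\tau/8}\le C\Sigma^{1-4/(pq)}+Cn^2\Sigma^{-\tau/8}=o(1).
\]
By Lemma \ref{green} (i), the function $V=U/\theta-G_ag$ satisfies $V\ge\gamma^2U$ for small $\eps$. Consider $v=V+\rho'\chi_b\in H_{b+h}$. In $I_a$ we have $wV\le wU/\theta\le\phi'(U)/\theta$, and hence
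\[
Sv+wv\le f-g+\rho'|S\chi_b|+\rho'w=f .
\]
For $a<|x|<b+h$, \eqref{S} and \eqref{tip} give $SV\le\gamma^2SU\le-(\gamma^2-o(1))\Sigma$, because $|x|-a\le L$. Moreover $\rho'|S\chi_b|\le Cn^2\Sigma^{1-\tau/4}=o(\Sigma)$. In this region, therefore,
\[
Sv+wv\le(\gamma-\gamma^2+o(1))\Sigma\le0 .
\]
Lemma \ref{cp} on $I_{b+h}$ gives $u_{j+1}\ge v$, which proves \eqref{claim}.

\emph{Step 2: growth in the zone.} Let $\rho_0=\eps$ and $\rho_{i+1}=\min\{\gamma\eps(\rho_i/\eps)^p,\rho_*\}$, and let $m$ be the first index with $\rho_m=\rho_*$. For $i<m$,
\[
\frac{p^i-1}{p-1}\log\gamma=\log\frac{\rho_i}\eps\le\log\frac1\eps=p^n .
\]
Thus $m\le n+C$ and $mh=o(L)$. Since $\eps_k=\rho_0$, repeated use of \eqref{claim} gives $u_{k+i}\ge\rho_i$ in $I_{a+L-ih}$ for $1\le i\le m$. In the last application we take the value $\rho\le\rho_{m-1}$ for which $\rho'=\rho_*$. In particular $u_{k+m}\ge\rho_*$ in $I_b$, where from now on $b=a+\theta L$.

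\emph{Step 3: the zone opens.} Let $\tilde U=U_b^\theta$, $w=w_{\eps_{k+m}}(u_{k+m})$, and $g=(w\tilde U-\phi'(\tilde U))^+$ on $I_b$. We show that $\|g\|_q=o(1)$. For $a-L<|x|<b$ we have $g\le C\rho_*^{-p}\sqrt L$. The $L^q$ norm of this part is at most
\[
C\Sigma^{p(1+\tau/4)-1-2/q}\le C\Sigma^{-3\tau/8}.
\]
For $|x|\le a-L$ we have $U\le\tilde U\le CU$, so that
\[
0\le g\le\lambda\tau\tilde U\,(U^{-p}-\tilde U^{-p})\le C(a-|x|)^{(\tau-1)/2}.
\]
The right side is in $L^q$. The middle term tends to zero uniformly on $\{a-|x|\ge r\}$ for each $r>0$, by Theorem \ref{branch}. Hence $\|g\|_q=o(1)$.

It follows that $v=(\tilde U-G_bg)/\theta\ge\tilde U$ for small $\eps$. In $I_b$,
\[
Sv+wv\le f+\big(w\tilde U-\phi'(\tilde U)-g\big)/\theta\le f .
\]
Therefore $u_{k+m+1}\ge\tilde U$, and by \eqref{persist} the same holds for all later iterates.
\end{proof}

\begin{lem}\label{upper}
Let $\theta>1$ and $\gamma=\theta^{-1/4}<1$. The following holds for all small $\eps$ and all $a\in Q$. If $u_k\le U_a^\theta+\eps$ and $\eps_k\le\eps$, then
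\[
u_j\le\gamma\big(U^\theta_{a+\theta L}+\eps\big)\qquad\text{for }k<j\le k+n/\theta .
\]
\end{lem}

\begin{proof}
Let $a_i=a+2ih$, $b_i=a+L+ih$, $\rho_0=\eps$ and $\rho_{i+1}=n^2\eps(\rho_i/\eps)^p$. For $i\le n/\theta$,
\[
\log\frac{\rho_i}\eps=2\,\frac{p^i-1}{p-1}\log n\le C\Big(\log\frac1\eps\Big)^{1/\theta}\log n=o\Big(\log\frac1\eps\Big).
\]
Hence $\rho_i\le\eps^{1-\tau/2}$, and so
\begin{equation}\label{small}
n^2\Sigma\rho_i=o(1)\qquad\text{for }i\le n/\theta .
\end{equation}
We prove by induction on $i\le n/\theta$ that
\begin{equation}\label{ind}
u_{k+i}\le U^\theta_{a_i}+\rho_i\ \text{ in }\T,\qquad u_{k+i}\le\eps\ \text{ outside }I_{b_i}.
\end{equation}
This holds for $i=0$. Assume it for some $i$ with $i+1\le n/\theta$, and put $w=w_{\eps_{k+i}}(u_{k+i})$, $\bar a=a_i+h$ and $U=U^\theta_{\bar a}$.

\emph{Step 1: the barrier.} For $\eta>0$ let $g=f+\eta-w_\eta(U)U/\theta$ and $V=G_{\bar a}g$. Then
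\[
V-U/\theta=G_{\bar a}\Big(\eta+\big(\phi'(U)-w_\eta(U)U\big)/\theta\Big),\qquad 0\le\phi'(U)-w_\eta(U)U\le\phi'(U)1_{\{U<\eta\}} .
\]
By Lemma \ref{green} (i) we can fix $\eta$, independently of $\eps$, $a$ and $i$, such that
\[
U/\theta\le V\le\gamma^2U .
\]
Let $\psi=\frac1{2h}1_{[-h,h]}$, and set
\[
\zeta=\eps+(\rho_{i+1}-\eps)\chi_{b_i},\qquad v=\psi*V+\gamma\zeta .
\]
By \eqref{cut} and \eqref{small}, $\|S\zeta\|_\infty=o(\Sigma)$ and $S\zeta\ge0$ in $I_{b_i}$.

\emph{Step 2: the inequality $Sv+wv\ge f$.} We distinguish three regions.

For $|x|<a_i$ we have $S(\psi*V)=\psi*g$, and \eqref{ind} gives $w\ge w_\eta(U+\rho_i)$. The function $w_\eta$ is Lipschitz, and the functions $U$ and $g$ are equicontinuous. Thus
\[
Sv+wv\ge\psi*g+w_\eta(U+\rho_i)\,\psi*U/\theta=f+\eta+o(1).
\]

For $a_i<|x|<b_i$, Lemma \ref{green} (ii), (iii) and the boundedness of $g$ give $|\psi*SV|\le Ch^{-1/2}=Cn\Sigma$. By \eqref{ind}, $wv\ge\gamma\lambda\tau\rho_{i+1}\rho_i^{-p}=\gamma n^2\Sigma$. Thus
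\[
Sv+wv\ge\big(\gamma n^2-Cn-o(1)\big)\Sigma .
\]

For $|x|>b_i$, every point within distance $h$ of $x$ has distance at least $L-(i+2)h=(1-o(1))L$ from $I_{\bar a}$. At such points $SV\ge\gamma^2SU\ge-(\gamma^2+o(1))\Sigma$, by \eqref{S}, \eqref{tip}, Lemma \ref{green} (ii) and the continuity of $\kappa_\theta$. By \eqref{ind}, $wv\ge\gamma\lambda\tau\eps^{1-p}=\gamma\Sigma$. Thus
\[
Sv+wv\ge\big(\gamma-\gamma^2-o(1)\big)\Sigma .
\]
For small $\eps$ all three right sides exceed $f$. Lemma \ref{cp} gives $u_{k+i+1}\le v$.

\emph{Step 3: conclusion.} For $|y|\le h$ we have $\bar a\,\omega_{\bar a}(x-y)\le a_{i+1}\,\omega_{a_{i+1}}(x)$. Since the profiles are positive and jointly continuous, it follows that $\psi*U\le(1+o(1))U^\theta_{a_{i+1}}$. Hence
\[
u_{k+i+1}\le(\gamma^2+o(1))\,U^\theta_{a_{i+1}}+\gamma\zeta ,
\]
which implies \eqref{ind} for $i+1$. Now let $b=a+\theta L$. Then $b-b_{i+1}\ge cL$, so $U_b^\theta\ge c/\Sigma$ in $I_{b_{i+1}}$. By \eqref{small} we get $\zeta\le\eps+o(1)U_b^\theta$ in $\T$. Since $U^\theta_{a_{i+1}}\le U_b^\theta$ and $\gamma^2<\gamma$, we conclude that $u_{k+i+1}\le\gamma(U_b^\theta+\eps)$.
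\end{proof}

\subsection{Asymptotic behaviour as $\eps\to0^+$}\label{subas}
We attach to the iteration \eqref{iter} the times
\begin{equation}\label{clock}
s_k=\sum_{j<k}\mu(\eps_j),\qquad
\mu(\eps)=\frac1{\pi\,n(\eps)\,\phi'(\eps)^2}=\frac{\log(2-\tau)}{\pi\lambda^2\tau^2}\,\frac{\eps^{2-2\tau}}{\log\log(1/\eps)} .
\end{equation}
The function $\mu$ is increasing on $(0,1/e)$. Let $a(s)$ be the solution of
\begin{equation}\label{ode}
\dot a=-E'(a)=\pi\kappa(a)^2,\qquad a(0)=a_0 .
\end{equation}
By Theorem \ref{branch} it is unique, and it exists as long as it stays in $\A$. We can now state the main result.

\begin{theorem}\label{main}
Assume \textbf{(I)}, and let $\bar s>0$ be such that $a([0,\bar s])\subset\A$. For every small $\delta>0$ there is $\bar\eps>0$ with the following property. Let $(\eps_k)$ be any nonincreasing positive sequence with $\eps_0\le\bar\eps$, and let $s_k\le\bar s$. Then $u_k\le\eps_0$ outside $I_{a(s_k)+\delta}$. If moreover $k\ge\log^2\eps_0$, then
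\begin{equation}\label{sandwich}
(1-\delta)\,U_{a(s_k)-\delta}\le u_k\le(1+\delta)\,U_{a(s_k)+\delta}+\eps_0
\end{equation}
and
\begin{equation}\label{energy}
\big|J(u_k)-E(a(s_k))\big|\le\delta .
\end{equation}
\end{theorem}

\begin{proof}
Let $Q\subset\A$ be a compact interval whose interior contains $[a_0-\delta,a(\bar s)+\delta]$. The function
\begin{equation}\label{F}
F(a)=\int_{a_0}^a\frac{db}{\pi\kappa(b)^2}
\end{equation}
is bi-Lipschitz near $Q$, and $F(a(s))=s$. We fix $\sigma>0$, sufficiently small in terms of $\delta$, $\bar s$ and $Q$. Below, $o(1)$ refers to $\eps_0\to0$ and is uniform over the sequences $(\eps_k)$.

\emph{Step 1: the lower bound.} Choose $\theta\in(\theta_0,1)$ such that $Q\times\{\theta\}\subset\D$ and
\[
U_a^\theta\ge(1-\delta)U_a,\qquad\theta\kappa_\theta(a)^2>(1-\sigma)\kappa(a)^2\qquad\text{for }a\in Q .
\]
For $0\le r\le1$ the function $V_r=(1-r)V_0+rU^\theta_{a_0}$ is a $\theta$-subsolution. By \eqref{persist} and \eqref{order},
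\[
u_1=\theta_0u_1+(1-\theta_0)u_1\ge V_0+c\,\eps_0^p ,
\]
so $u_1\ge V_r$ for some $r\ge c\,\eps_0^p$. If $u_j\ge V_r$, then $u_{j+1}\ge V_r/\theta\ge V_{\min\{r/\theta,1\}}$. Hence $u_{k_0}\ge U^\theta_{a_0}$ for some $k_0\le C\log(1/\eps_0)$, and $s_{k_0}=o(1)$.

Let $\alpha_0=a_0$ and, as long as $\alpha_i\in Q$, define
\[
k_{i+1}=k_i+\lceil n(\eps_{k_i})+C_0\rceil,\qquad\alpha_{i+1}=\alpha_i+\theta\,\kappa_\theta(\alpha_i)^2\,\phi'(\eps_{k_i})^{-2}.
\]
By Lemma \ref{lower}, $u_k\ge U^\theta_{\alpha_i}$ for $k\ge k_i$. Since $(\eps_k)$ is nonincreasing,
\[
s_{k_{i+1}}-s_{k_i}\le\frac{1+o(1)}{\pi\phi'(\eps_{k_i})^2},\qquad\text{and therefore}\qquad
F(\alpha_{i+1})-F(\alpha_i)\ge(1-\sigma)(s_{k_{i+1}}-s_{k_i}).
\]
For $k_i\le k<k_{i+1}$ this gives $F(\alpha_i)\ge(1-\sigma)s_k-o(1)$, and thus $\alpha_i\ge a(s_k)-\delta$ if $s_k\le\bar s$. The last inequality is trivial once $\alpha_i$ has left $Q$. We have shown that
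\begin{equation}\label{lowtheta}
u_k\ge U^\theta_{a(s_k)-\delta}\qquad\text{if }k\ge C\log(1/\eps_0)\text{ and }s_k\le\bar s .
\end{equation}
This implies the lower bound in \eqref{sandwich}. Of \textbf{(I)} we have used only that $u_0\ge V_0$.

\emph{Step 2: the upper bound.} Choose now $\theta>1$, with $\gamma=\theta^{-1/4}$, such that
\[
U_a^\theta\le(1+\delta)U_a,\qquad\theta^2\gamma^{2\tau-2}\kappa_\theta(a)^2<(1+\sigma)\kappa(a)^2\qquad\text{for }a\in Q .
\]
For $\Theta\ge1$ the function $\Theta U_a$ is a $\Theta$-subsolution. Hence $u_0\le\Theta U_{a_0+\sigma}\le U^\Theta_{a_0+\sigma}$ for some $\Theta>\theta$. By Theorem \ref{branch} there are $\Theta=\vartheta_0>\dots>\vartheta_l=\theta$ such that $\gamma U_a^{\vartheta_j}\le U_a^{\vartheta_{j+1}}$ for all $a\in Q$. We apply Lemma \ref{upper} for a single iteration, with $\eps=\eps_0$ and with each of $\vartheta_0,\dots,\vartheta_{l-1}$ in turn. This gives
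\begin{equation}\label{start}
u_j\le U^{\vartheta_j}_{a_0+2\sigma}+\eps_0\qquad\text{for }0\le j\le l .
\end{equation}

Starting afresh from $k_0=l$, $\alpha_0=a_0+2\sigma$ and $\ell_0=\eps_0$, define, as long as $\alpha_i\in Q$,
\[
k_{i+1}=k_i+\lfloor n(\ell_i)/\theta\rfloor,\qquad
\alpha_{i+1}=\alpha_i+\theta\,\kappa_\theta(\alpha_i)^2\,\phi'(\ell_i)^{-2},\qquad
\ell_{i+1}=\max\{\gamma\ell_i,\eps_{k_{i+1}}\}.
\]
The levels $\ell_i$ are nonincreasing and $\eps_{k_i}\le\ell_i$. Lemma \ref{upper} with $\eps=\ell_i$ gives inductively
\[
u_k\le U^\theta_{\alpha_{i+1}}+\ell_{i+1}\qquad\text{for }k_i<k\le k_{i+1}.
\]
Along the indices with $\ell_{i+1}=\gamma\ell_i$ the levels decay at least geometrically. The sum of $\alpha_{i+1}-\alpha_i$ over these indices is therefore $O(\eps_0^{2-2\tau})$. For every other index, $\eps_j\ge\gamma\ell_i$ for $k_i\le j<k_{i+1}$. Then
\[
s_{k_{i+1}}-s_{k_i}\ge\lfloor n(\ell_i)/\theta\rfloor\,\mu(\gamma\ell_i)=\frac{(1+o(1))\gamma^{2-2\tau}}{\pi\theta\,\phi'(\ell_i)^2},
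\]
and hence $F(\alpha_{i+1})-F(\alpha_i)\le(1+\sigma)(s_{k_{i+1}}-s_{k_i})$. Since a single increment of $\alpha_i$ is $o(1)$, summation yields
\[
F(\alpha_{i+1})\le F(a_0+2\sigma)+(1+\sigma)s_{k_i}+o(1).
\]
Thus $\alpha_{i+1}\le a(s_{k_i})+\delta$ as long as $s_{k_i}\le\bar s$, and in particular the construction does not leave $Q$. This proves the upper bound in \eqref{sandwich} for $k>l$. Together with \eqref{start} it also proves the first assertion of the theorem.

\emph{Step 3: the energy.} If \eqref{energy} fails, there is a sequence of runs and indices $k$ violating it along which $\eps_0\to0$ and $a(s_k)\to a\in\A$. By Steps 1 and 2, applied with arbitrarily small $\delta$, both $u_{k-1}$ and $u_k$ converge uniformly to $U_a$. Testing \eqref{iter} with $u_k$ and using Fatou's lemma, we get
\[
\limsup\,\langle Su_k,u_k\rangle=\limsup\int_\T\big(fu_k-w_{\eps_{k-1}}(u_{k-1})u_k^2\big)\le\int_{I_a}\big(f-\phi'(U_a)\big)U_a=\langle SU_a,U_a\rangle .
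\]
Hence $u_k\to U_a$ in $H$ and $J(u_k)\to E(a)$, a contradiction.
\end{proof}

\begin{remark}
Let $\eps_k\equiv\eps\to0$ and $k=\lceil\log^2\eps\rceil$. By Theorem \ref{main}, both $\|u_{k+1}-u_k\|_\infty$ and $J(u_{k+1})-J(u_k)$ tend to zero, while $u_k\to U_{a_0}$. This state is not a local minimizer, because $E'(a_0)<0$. A stopping rule with a fixed tolerance on these increments would therefore accept a crack that has not moved. The rule used in \cite{GK} tests the maximum norm of the residual and is not of this type.
\end{remark}

\section{Number of iterations and continuation strategies}\label{sec3}

\subsection{Application to rupture under uniform load}
In this subsection and the next, $f\equiv t>0$. The problem is then invariant under translations of $\T$, and an overloaded crack never stops.

\begin{lem}\label{trans}
If $(a,\theta)\in\D$ and $a<b<1$, then $(b,\theta)\in\D$ and $U_b^\theta\ge U_a^\theta(\cdot-y)$ for $|y|\le b-a$. In particular $\kappa_\theta(b)\ge\kappa_\theta(a)$.
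\end{lem}

\begin{proof}
The functions $W_j$ defined by \eqref{W} on $I_b$ lie above all these translates, and hence above $c\,\omega_b$. As in the proof of Theorem \ref{branch}, they converge to the greatest $\theta$-subsolution on $I_b$. The same argument applies to a slightly smaller $\theta$, so $(b,\theta)\in\D$. The last assertion follows from \eqref{tip} with $y=b-a$.
\end{proof}

Under \textbf{(I)}, the solution of \eqref{ode} therefore reaches $a=1$ at the finite time
\[
s_*=\int_{a_0}^1\frac{da}{\pi\kappa(a)^2}.
\]
We denote by $\bar u$ the largest root of $\bar u+\phi'(\bar u)=t$, whose existence is part of the next proof. It is the opening of the specimen when the crack extends along all of $\Gamma$.

\begin{theorem}\label{rupture}
Assume \textbf{(I)}. For every $\delta>0$ there is $\bar\eps>0$ such that the following holds for all nonincreasing positive sequences with $\eps_0\le\bar\eps$.
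\begin{itemize}
\item[(i)] If $s_k\le s_*-\delta$, then $u_k(1)\le\eps_0$.
\item[(ii)] If $s_k\ge s_*+\delta$, then $\|u_k-\bar u\|_\infty\le\delta$, and $u_j\to\bar u$ uniformly as $j\to\infty$.
\end{itemize}
For (ii), only the condition $u_0\ge V_0$ in \textbf{(I)} is needed, and $\bar\eps$ does not otherwise depend on $u_0$.
\end{theorem}

\begin{proof}
Part (i) is contained in Theorem \ref{main}. For (ii), fix $\eta>0$ with $a_0+6\eta<1$ and $F(a_0+4\eta)<\delta/2$, where $F$ is given by \eqref{F}. Let $k_1$ be the first index with $s_{k_1}\ge F(1-\eta)$. Then $k_1\ge c/\mu(\eps_0)$, so \eqref{lowtheta} applies. With Lemma \ref{trans} it gives, for some $\theta<1$,
\[
u_{k_1}\ge U^\theta_{1-2\eta}\ge U^\theta_{a_0}(\cdot-y)\qquad\text{for }|y|\le y_0:=1-2\eta-a_0 .
\]
Let $k_2$ be the first index with $s_{k_2}-s_{k_1}\ge F(a_0+4\eta)$. Then $k_2-k_1\ge c/\mu(\eps_{k_1})$, and $s_{k_2}\le s_*+\delta/2$ for small $\eps_0$. We apply \eqref{lowtheta} to the iteration started from $u_{k_1}(\cdot+y)$, with $U^\theta_{a_0}$ in place of $V_0$. For some $\theta'<1$ we obtain
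\[
u_{k_2}\ge Z:=\max_{|y|\le y_0}U^{\theta'}_{a_0+3\eta}(\cdot-y).
\]
The function $Z$ is continuous and independent of $(\eps_k)$. It is positive on $\T$, because $y_0+a_0+3\eta>1$.

By \eqref{persist}, $u\ge Z$ implies $T_\eps u\ge Z/\theta'$, and the same holds for every translate of $Z$. Also $Z/\theta'\ge Z(\cdot-y)$ for all small $|y|$. After a bounded number of further iterations, therefore, $u_k$ lies above all translates of $Z$. That is, $u_k\ge M:=\max Z$. Moreover $T_\eps M$ is constant and at least $Z/\theta'$, so $T_\eps M>M$.

On constants $m\ge\eps$ the scheme is the increasing map
\[
T_\eps m=\frac{tm}{m+\phi'(m)},
\]
which does not depend on $\eps$. Hence $M+\phi'(M)<t$. Since $m+\phi'(m)$ is convex and exceeds $t$ at $m=t$, the root $\bar u$ exists and is the only fixed point in $[M,t]$. The orbits of $M$ and of $t$ converge monotonically to $\bar u$, and by \eqref{order} they enclose the subsequent iterates. Thus $u_j\to\bar u$, and $\|u_j-\bar u\|_\infty\le\delta$ for $j\ge k_2+C$. Since $s_{k_2+C}\le s_{k_2}+C\mu(\eps_0)<s_*+\delta$ for small $\eps_0$, (ii) follows.
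\end{proof}

For constant $\eps$ we have $s_k=k\mu(\eps)$, and Theorem \ref{rupture} gives the iteration count at once.

\begin{cor}\label{count}
Assume \textbf{(I)}, let $\eps_k\equiv\eps$, and fix a tolerance $0<\delta<\bar u$. The first index $N(\eps)$ with $\|u_{N(\eps)}-\bar u\|_\infty\le\delta$ satisfies
\[
\lim_{\eps\to0}\frac{N(\eps)}{\eps^{2\tau-2}\log\log(1/\eps)}=\frac{\lambda^2\tau^2}{\log(2-\tau)}\int_{a_0}^1\frac{da}{\kappa(a)^2}.
\]
\end{cor}

\subsection{Continuation strategies}
The next result shows how fast $\eps$ may be reduced while the crack is running.

\begin{cor}\label{schedule}
Assume \textbf{(I)}, and let $(\eps_k)$ be nonincreasing with limit zero. If
\begin{equation}\label{div}
\sum_k\frac{\eps_k^{2-2\tau}}{\log\log(1/\eps_k)}=\infty,
\end{equation}
then $u_k\to\bar u$ uniformly. If the series converges and $\delta>0$, then for all large $l$ the iterates generated from $u_0$ by the sequence $(\eps_{l+k})_{k\ge0}$ satisfy $u_k\le\eps_l$ outside $I_{a_0+\delta}$ for every $k$.
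\end{cor}

\begin{proof}
By \eqref{persist}, $u_l\ge V_0$ for all $l$. Under \eqref{div} we can thus apply Theorem \ref{rupture} (ii) from an index $l$ with $\eps_l\le\bar\eps$. If the series converges, then $\sum_{k\ge l}\mu(\eps_k)\to0$ as $l\to\infty$, and the second assertion follows from Theorem \ref{main}.
\end{proof}

For $\eps_k=\eps_0(k+1)^{-\alpha}$ with $\alpha>0$, condition \eqref{div} holds exactly when $\alpha\le1/(2-2\tau)$. It fails whenever $\eps$ is reduced by a fixed factor after a bounded number of iterations.

\subsection{Inexact and discretized iterations}
Although the number of iterations is unbounded, small relative errors in the linear solves do not accumulate.

\begin{proposition}\label{inexact}
Assume \textbf{(I)}, and replace \eqref{iter} by
\[
|u_{k+1}-T_{\eps_k}u_k|\le\eta\,T_{\eps_k}u_k\quad\text{in }\T .
\]
Then \eqref{sandwich} remains valid if $\eta$ and $\eps_0$ are small in terms of $\delta$. For $f\equiv t$, Corollary \ref{count} remains valid if $\eta\to0$ as $\eps\to0$. In particular it holds when each linear problem is solved by the Galerkin method with trigonometric polynomials of degree $K\ge\eps^{-10}$.
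\end{proposition}

\begin{proof}
Fix $0<\bar\eta<1-\theta_0$ and let $\eta\le\bar\eta$. The exact schemes for the loads $(1\pm\bar\eta)f$ are given by the maps $(1\pm\bar\eta)T_\eps$, and \textbf{(I)} holds for both loads. By \eqref{order}, their iterates enclose $u_k$. The corresponding cracks are $U_a^{1\pm\bar\eta}$. As $\bar\eta\to0$, their profiles and the solutions of \eqref{ode} converge locally uniformly to those for $f$, by Theorem \ref{branch}. For $f\equiv t$ the roots $\bar u$ converge as well, and so do the times $s_*$, by Lemma \ref{trans} and dominated convergence. The first two assertions now follow from Theorems \ref{main} and \ref{rupture}.

Let $v=T_\eps u$ and $B=\eps^{-p}$. By \eqref{order}, $v\ge c/B$ and $\|v\|_{H^1}\le C\|Sv\|_2\le CB$. The Fourier partial sum $\Pi v$ of degree $K$ therefore satisfies
\[
\|v-\Pi v\|_H+\|v-\Pi v\|_\infty\le CBK^{-1/2}.
\]
The Galerkin solution $v_K$ is the best approximation in the energy norm of $S+w_\eps(u)$, so $\|v_K-\Pi v\|_H\le CB^{3/2}K^{-1/2}$. By the Cauchy--Schwarz inequality, trigonometric polynomials $z$ of degree $K$ satisfy $\|z\|_\infty\le C\sqrt{\log K}\,\|z\|_H$. Hence
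\[
|v_K-v|\le CB^{5/2}\sqrt{(\log K)/K}\;v .
\]
Since $5p<10$, the factor in front of $v$ tends to zero for $K\ge\eps^{-10}$.
\end{proof}

\begin{remark}
The exponent $10$ is not optimized. Our results concern discretizations that resolve the zone ahead of the tip, and they give no rate in the limit $\eps\to0$. They do not describe this limit on a fixed mesh. In particular they do not conflict with the small iteration counts reported in \cite{GK}, where the mesh is fixed and the continuation starts at $\eps=10^{-1}$.
\end{remark}

\section{Conclusions}
For the power-law cohesive energy and small $\eps$, the monotone scheme acts on an overloaded crack as a time discretization of the gradient flow $\dot a=-E'(a)$, with the explicit step \eqref{clock}. The power of $\eps$ in this step is the length of the zone in which the regularized strength is exceeded, and the double logarithm is the number of iterations that the zone needs to open. From this we obtained the exact asymptotic cost of breaking the specimen and the criterion \eqref{div} for continuation strategies. The results give a quantitative reason for returning to a large value of $\eps$ after each increase of the load.

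The proofs rely on the infinite slope of $\phi$ at the origin and on the comparison principle of the homogeneous scalar model. The SCAD and MCP penalties, inhomogeneous materials, and mesh sizes comparable to $\eps^{2-2\tau}$ are not covered.

\begin{thebibliography}{99}
\bibitem{ABN} S. Almi, S. Belz, M. Negri, \textit{Convergence of discrete and continuous unilateral flows for Ambrosio--Tortorelli energies and application to mechanics}, ESAIM Math. Model. Numer. Anal., 53 (2019), pp. 659--699.
\bibitem{AW} H. Antil, D. Wachsmuth, \textit{Sparse optimization problems in fractional order Sobolev spaces}, Inverse Problems, 39 (2023), 044001; corrected version arXiv:2204.11456.
\bibitem{BA} G. I. Barenblatt, \textit{The mathematical theory of equilibrium cracks in brittle fracture}, Adv. Appl. Mech., 7 (1962), pp. 55--129.
\bibitem{BC} W. Bian, X. Chen, \textit{Worst-case complexity of smoothing quadratic regularization methods for non-Lipschitzian optimization}, SIAM J. Optim., 23 (2013), pp. 1718--1741.
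\bibitem{BU} C. Bucur, \textit{Some observations on the Green function for the ball in the fractional Laplace framework}, Commun. Pure Appl. Anal., 15 (2016), pp. 657--699.
\bibitem{DDFG} I. Daubechies, R. DeVore, M. Fornasier, C. S. G\"unt\"urk, \textit{Iteratively reweighted least squares minimization for sparse recovery}, Comm. Pure Appl. Math., 63 (2010), pp. 1--38.
\bibitem{DG} D. S. Dugdale, \textit{Yielding of steel sheets containing slits}, J. Mech. Phys. Solids, 8 (1960), pp. 100--104.
\bibitem{EV} L. C. Evans, \textit{Convergence of an algorithm for mean curvature motion}, Indiana Univ. Math. J., 42 (1993), pp. 533--557.
\bibitem{GK} D. Ghilli, K. Kunisch, \textit{On a monotone scheme for nonconvex nonsmooth optimization with applications to fracture mechanics}, arXiv:1804.07634 (2018).
\bibitem{GK2} D. Ghilli, K. Kunisch, \textit{On monotone and primal-dual active set schemes for $\ell^p$-type problems, $p\in(0,1]$}, Comput. Optim. Appl., 72 (2019), pp. 45--85.
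\bibitem{IR} G. R. Irwin, \textit{Analysis of stresses and strains near the end of a crack traversing a plate}, J. Appl. Mech., 24 (1957), pp. 361--364.
\bibitem{KI} K. Ito, K. Kunisch, \textit{A variational approach to sparsity optimization based on Lagrange multiplier theory}, Inverse Problems, 30 (2014), 015001.
\bibitem{KN} D. Knees, M. Negri, \textit{Convergence of alternate minimization schemes for phase-field fracture and damage}, Math. Models Methods Appl. Sci., 27 (2017), pp. 1743--1794.
\bibitem{LW} A. Lentz, D. Wachsmuth, \textit{Spatially sparse optimization problems in fractional order Sobolev spaces}, arXiv:2402.14417 (2024).
\bibitem{PH} I. P. A. Papadopoulos, M. Hinterm\"uller, \textit{Mesh-dependent iteration count growth in primal-dual active set strategies}, arXiv:2607.26622 (2026).
\bibitem{PKV} L. Peng, C. K\"ummerle, R. Vidal, \textit{Global linear and local superlinear convergence of IRLS for non-smooth robust regression}, arXiv:2208.11846 (2022).
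\bibitem{RW} C. Reisinger, J. H. Witte, \textit{On the use of policy iteration as an easy way of pricing American options}, arXiv:1012.4976 (2010).
\bibitem{WC} L. Wang, X. Chen, \textit{An adaptive smoothing algorithm for non-Lipschitz optimization on manifolds with complexity guarantees}, arXiv:2604.18325 (2026).
\bibitem{WE} H. F. Weinberger, \textit{Long-time behavior of a class of biological models}, SIAM J. Math. Anal., 13 (1982), pp. 353--396.
\end{thebibliography}

\end{document}
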